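\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Compressed sensing of block-sparse positive vectors\\ with as many equations as nonzeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider under-determined linear systems with an i.i.d.\ Gaussian matrix and a nonnegative block-sparse solution. The unknown vector has $n$ blocks of length $d$, of which at most $k$ are nonzero. Stojnic determined how many equations the signed $\ell_2/\ell_1$-optimization needs. For every $d$ that number exceeds $K=dk$ by a fixed fraction of the dimension. Message passing with James--Stein shrinkage lowers the fraction to $O(1/d)$. We show that for large $d$ a polynomial-time pursuit recovers any fixed such vector exactly, with high probability, from $K+\lfloor ne^{-(\kappa-\eps)d}\rfloor$ equations. Here $\kappa>0.193$ is one half minus the capacity of the Gaussian channel with nonnegative input of unit power. Nothing is assumed about the magnitudes of the nonzero entries. In particular, once $d\geq 5.2\log n$, exactly $K$ equations suffice, while no decoder succeeds with $K-1$. We also prove that $\kappa$ is the exact exponent of the associated minimax denoising problem.
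\end{abstract}

\noindent{\bf Index Terms: Compressed sensing; block-sparsity; positive unknown vectors; greedy pursuit; channel capacity.}

\section{Introduction}
\label{sec:intro}

Let $A$ be an $M\times N$ matrix with $M\leq N$, and let $x\in\R^N$ have at most $K$ nonzero entries. The basic problem of compressed sensing is to find $x$ from $A$ and
\begin{equation}
y=Ax. \label{eq:system}
\end{equation}
Throughout the paper $A$ has i.i.d.\ standard normal entries, and $x$ is arbitrary but fixed before $A$ is drawn. Thresholds in this setting are called \emph{weak}. In the \emph{linear regime} $M=\alpha N$ and $K=\beta N$, with constants $\alpha,\beta\in(0,1)$. A probability is \emph{overwhelming} if its complement decays exponentially in $N$.

A decoder that is told the support of $x$ needs $K$ equations. Without this information $\ell_1$-optimization still works in the linear regime \cite{CRT,Don}, but its threshold lies strictly above the line $\alpha=\beta$, even if $x$ is known to be nonnegative \cite{DT}. One may hope that further structure in $x$ closes the gap. Stojnic \cite{Sto13} studied vectors that are both nonnegative and block-sparse, and found the exact weak threshold of the natural convex program. The gap becomes smaller, but it stays bounded away from zero however long the blocks are.

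We keep the matrix, the class of vectors and the requirement of exact recovery from \cite{Sto13}, and change the decoder. The gap then decays exponentially in the block length. For blocks of logarithmic length it disappears, so that not knowing the support costs no equation at all.

Section \ref{sec:block} describes the model, the earlier results and the algorithm. Section \ref{sec:analysis} analyzes the algorithm and leads to the main result, Theorem \ref{thm:main}. Section \ref{sec:conc} discusses what remains open.

\section{Block-sparse positive vectors}
\label{sec:block}

Let $N=dn$ and split $x$ into blocks $x_1,\dots,x_n\in\R^d$. Let $A_1,\dots,A_n$ be the corresponding groups of columns. For a set $S$ of blocks, $x_S$ and $A_S$ denote the restrictions to $S$. We call $x$ \emph{positive $k$-block-sparse} if its entries are nonnegative and at most $k$ blocks are nonzero, and we put $K=dk$. Norms are Euclidean, logarithms are natural, and $u_+=\max(u,0)$ acts entrywise. The letter $Z$ denotes a standard normal variable, and $g$ a standard normal vector.

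Following the analysis of $\ell_2/\ell_1$-optimization in \cite{Sto09,StoUp}, the paper \cite{Sto13} considers
\begin{equation}
\min_w\ \sum_{i=1}^n\|w_i\|\quad\mbox{subject to}\quad Aw=y,\quad w\geq0. \label{eq:l2l1}
\end{equation}

\begin{theorem}[{\cite[Theorem 5]{Sto13}}]\label{thm:sto}
Fix $d$ and, with $g\in\R^d$, let
\begin{equation}
\alpha_w(\beta,d)=\frac1d\min_{\tau\geq0}\left[(1-\beta)E(\|g_+\|-\tau)_+^2+\beta(d+\tau^2)\right]. \label{eq:aw}
\end{equation}
In the linear regime, if $\alpha>\alpha_w$ then (\ref{eq:l2l1}) recovers any fixed positive $k$-block-sparse vector with overwhelming probability. If $\alpha<\alpha_w$ then, with overwhelming probability, it fails for some such vector.
\end{theorem}

The equations in \cite{Sto13} are the stationarity condition and the value of this minimum, written with incomplete gamma functions. If $a^2=E(\|g_+\|-\tau)_+^2$, the triangle inequality gives $a+\tau\geq\sqrt{d/2}$. Since $(1-\beta)a^2+\beta\tau^2\geq\beta(1-\beta)(a+\tau)^2$, we get
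\begin{equation}
\alpha_w(\beta,d)\geq\beta+\tfrac12\beta(1-\beta)\qquad\mbox{for every }d. \label{eq:gap}
\end{equation}
The right side is the curve found in \cite{Sto13} for $d\to\infty$. Finer analyses of convex programs \cite{ALMT,Sto16} describe the width and the tails of such transitions, but cannot move them.

The best explicit bound we know for this matrix ensemble and large $d$ is due to Donoho, Johnstone and Montanari \cite{DJM}. They showed from state evolution (proved for general Lipschitz denoisers in \cite{BMN}) that the threshold of approximate message passing (AMP) is the minimax risk of its denoiser. For the James--Stein denoiser this gives $\beta+O(1/d)$. In these results $d$ is fixed, and success means a small mean square error per coordinate. Dey and Donoho \cite{DD} recently carried the same idea to jointly sparse vectors. Other ways of approaching $\alpha=\beta$ use a designed matrix and a known prior \cite{DJaM}, or the jointly sparse model and a rank assumption \cite{KLY}. We are not aware of an earlier polynomial-time result for a dense Gaussian matrix with an exponentially small gap, or with $M=K$.

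Our exponent is
\begin{equation}
\kappa=\tfrac12-\mathsf C,\qquad \mathsf C=\sup\{I(T;T+Z):\ T\geq0,\ ET^2\leq1\}, \label{eq:kappa}
\end{equation}
where $T$ is independent of $Z$ and $I(\cdot\,;\cdot)$ is mutual information. We use two known facts. First, the supremum is attained, because mutual information is weakly continuous on this compact set of input laws \cite{WV}. Second, the density $q$ of the optimal $T+Z$ satisfies
\begin{equation}
\int\KL(\cN(t,1)\,\|\,q)\,\nu(dt)\leq\mathsf C \label{eq:saddle}
\end{equation}
for every law $\nu$ on $[0,\infty)$ with second moment at most one \cite{Kem}. Let $\phi$ be the standard normal density and put $L=\log(q/\phi)$. The \emph{score} of $v\in\R^d$ is
\begin{equation}
\Psi(v)=\frac12\left(e^{\sum_{l=1}^dL(v_l)}+2^{-d/2}e^{\|v\|^2/4}\right)\mathbf 1\{\|v\|^2\geq\tfrac95d\}. \label{eq:score}
\end{equation}

For a set $S$ of blocks, let $r_S$ be the projection of $y$ onto the orthogonal complement of the range of $A_S$, and put
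\[
M_S=M-d|S|,\qquad m_S=M_S/d,\qquad \rho_S=\|r_S\|,\qquad \zeta(S)=A_{S^c}^Tr_S/\rho_S .
\]
Fix $\eps\in(0,\kappa)$ and let $H=e^{(\kappa-\eps/2)d}$.

\medskip
\noindent\textbf{The pursuit.} Start from $S=\emptyset$ and repeat the following while $r_S\neq0$.
\begin{enumerate}
\item Compute the scores $\Psi(\zeta(S)_i)$ of the blocks $i\notin S$.
\item With $m=m_S$, find the smallest integer $j$ such that
\begin{equation}
1\leq j\leq\max(1,m/2)\quad\mbox{and at least $j$ scores are}\ \geq Hm/j. \label{eq:rule}
\end{equation}
If there is no such $j$, the pursuit \emph{stalls} and fails.
\item Add to $S$ the $j$ blocks with the largest scores, breaking ties by index.
\end{enumerate}
When $r_S=0$, return a solution of $A_Sw=y$, extended by zeros.
\medskip

The pursuit does not need to know $k$. Counting real arithmetic, square roots, exponentials and evaluations of $L$ as single operations, it uses $O(M^2N)$ operations when $M\geq d$, whatever the magnitudes in $x$ are.

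Its outline is that of block orthogonal matching pursuit \cite{EKB} and of stagewise pursuit with false discovery control \cite{DTDS}. Rule (\ref{eq:rule}) is a variant of the Benjamini--Hochberg rule for e-values \cite{BH,WR}. What is new is the score, and an analysis that remains valid until the last equation has been used.

\section{Performance analysis of the pursuit}
\label{sec:analysis}

Let $I$ be the set of nonzero blocks of $x$. We write $x^S=x_{S^c}$ and $U_S=I\setminus S$. For $z\neq0$, let $\bar z=z/\|z\|$ and let $P_z^\perp$ be the projector onto $z^\perp$. Until Theorem \ref{thm:main}, $d$ is assumed to be larger than a constant that depends only on $\eps$.

The reason for the result is as follows. If $S\subset I$ is fixed in advance, then $\zeta(S)$ is close to $\sqrt{M_S}\,\bar x^S+g$. If $M\geq K$ then $M_S\geq d|U_S|$, so the missing blocks have average signal energy at least $d$. A positive block of energy $d$ can be told from noise with false alarm probability about $e^{-\kappa d}$.

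The difficulty is that $S$ depends on $A$. There are no spare equations for sample splitting, and a union bound over all $S$ loses the constant $\kappa$. We use that union bound only for crude estimates. We then show that the pursuit forgets its distant past, so that a much smaller union bound suffices.

\subsection{Properties of the score}

\begin{lemma}\label{lem:L}
The function $L$ has the following properties, with an absolute constant $C$.
\begin{enumerate}
\item[(a)] $Ee^{L(Z)}=1$. Consequently $E\Psi(g)\leq1$.
\item[(b)] $|L'(u)|\leq C(1+|u|)$.
\item[(c)] $\sum_{l=1}^dEL(\theta_l+Z)\geq\kappa d-\frac12(d-\|\theta\|^2)_+$ for every $\theta\in\R^d_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $q$ is a density and $Ee^{Z^2/4}=\sqrt2$.

For (b), note that $q'(u)/q(u)=E[T-u\mid T+Z=u]$. By Jensen's inequality,
\[
\exp\left(\tfrac12(q'(u)/q(u))^2\right)\leq E\left[e^{(T-u)^2/2}\mid T+Z=u\right]=\frac1{\sqrt{2\pi}\,q(u)} .
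\]
Since $P(T\leq2)\geq3/4$, we have $q(u)\geq\frac34\phi(|u|+2)$. Now use $L'(u)=u+q'(u)/q(u)$.

For (c), let $s=\max(1,\|\theta\|^2/d)$. Apply (\ref{eq:saddle}) to the law that puts mass $1/(sd)$ at each $\theta_l$ and the remaining mass at $0$. This gives $\sum_l\KL(\cN(\theta_l,1)\|q)\leq\mathsf Csd$. As $EL(t+Z)=t^2/2-\KL(\cN(t,1)\|q)$, the sum in (c) is at least $\|\theta\|^2/2-\mathsf Csd$, which implies the claim.
\end{proof}

The explicit function
\begin{equation}
L_0(u)=\tfrac5{18}u_+^2-\log\tfrac54 \label{eq:L0}
\end{equation}
also satisfies (a) and (b). Since $E(t+Z)_+^2\geq t^2+\frac12$ for $t\geq0$, it satisfies (c) with $\kappa$ replaced by $\kappa_0=\frac5{12}-\log\frac54$. Scaling $T$ up does not decrease mutual information, so in (\ref{eq:kappa}) we may take $ET^2=1$. Then $\frac12-I(T;T+Z)$ is the divergence of the law of $T+Z$ from $\cN(0,1)$. By the Donsker--Varadhan inequality this is at least $EL_0(T+Z)\geq\kappa_0$. Hence
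\[
0.1935<\kappa_0\leq\kappa\leq\tfrac12 .
\]

\begin{lemma}[One block]\label{lem:one}
There is $\delta=\delta(\eps)\in(0,1/4)$ with the following property. If $\theta\in\R^d_+$ and $\|\theta\|^2\geq(1-\delta)d$, then with probability at least $1-e^{-\delta^2d/2}$,
\[
\Psi(\theta+g+b)\geq e^{(\kappa-\eps/4)d}\quad\mbox{for all $b$ with }\|b\|\leq\delta\sqrt d .
\]
\end{lemma}

\begin{proof}
The second term in (\ref{eq:score}) shows that
\begin{equation}
\Psi(v)\geq e^{d/2}\quad\mbox{whenever }\|v\|\geq2\sqrt d. \label{eq:big}
\end{equation}
As $P(\|g\|>2\sqrt d)\leq e^{-d/2}$, this settles the case $\|\theta\|\geq5\sqrt d$.

Let $\|\theta\|<5\sqrt d$. By Lemma \ref{lem:L}(b) and the Gaussian Poincar\'e inequality, $\sum_lL(\theta_l+g_l)$ has variance $O(d)$, and so does $\|\theta+g\|^2$. By Lemma \ref{lem:L}(c) and Chebyshev's inequality, the set of $g$ for which
\[
\|g\|\leq2\sqrt d,\qquad\sum_lL(\theta_l+g_l)\geq(\kappa-\delta)d,\qquad\|\theta+g\|^2\geq(2-2\delta)d
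\]
has probability at least $1/2$. By Gaussian isoperimetry, $g$ lies within $\delta\sqrt d$ of this set with probability at least $1-e^{-\delta^2d/2}$. On the ball of radius $8\sqrt d$, both $\sum_lL(v_l)$ and $\|v\|^2$ are $O(\sqrt d)$-Lipschitz. So $v=\theta+g+b$ satisfies $\sum_lL(v_l)\geq(\kappa-C'\delta)d$ and $\|v\|^2\geq(2-C'\delta)d$, with an absolute constant $C'$. Choose $\delta$ with $C'\delta\leq\min(\eps/8,1/5)$.
\end{proof}

The next lemma deals with arbitrary magnitudes.

\begin{lemma}[Many blocks]\label{lem:many}
There are $\eta,c_1\in(0,1)$, depending only on $\eps$, with the following property. Let $m\geq1$ be real, and let $\theta\geq0$ consist of at most $m$ blocks and satisfy $\|\theta\|^2=dm$. With probability at least $1-e^{-c_1dm}$, for every $b$ with $\|b\|\leq\eta\sqrt{dm}$, the scores of the blocks of $v=\theta+g+b$ satisfy (\ref{eq:rule}) for some $j$.
\end{lemma}

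\begin{proof}
Put $B=(128/\delta)^2$ and $\eta^2=\delta^3/(6B)$. Call block $i$ \emph{medium} if $(1-\delta)d\leq\|\theta_i\|^2\leq Bd$, and \emph{heavy} if $\|\theta_i\|^2>Bd$. The other blocks contribute at most $(1-\delta)dm$ to $\|\theta\|^2$. So the medium blocks or the heavy blocks contribute at least $\delta dm/2$.

Suppose the medium blocks do. Their number $\ell$ is at least $\delta m/(2B)$. The probability that the event of Lemma \ref{lem:one} fails for at least $\ell/3$ of them is at most $2^\ell e^{-\delta^2d\ell/6}\leq e^{-\delta^2d\ell/12}$. At most $\eta^2m/\delta^2\leq\ell/3$ blocks have $\|b_i\|>\delta\sqrt d$. Hence at least $j=\lceil\delta m/(6B)\rceil$ blocks have score at least
\[
e^{(\kappa-\eps/4)d}\geq 6BH/\delta\geq Hm/j .
\]
Also $j\leq\max(1,m/2)$.

Suppose instead that the set $Q$ of heavy blocks has $\|\theta_Q\|^2\geq\delta dm/2$. Note that $|Q|\leq m/B$ and $\|b\|\leq\|\theta_Q\|/4$. With probability at least $1-e^{-\delta dm/64}$ we have $\langle g_Q,\bar\theta_Q\rangle\geq-\|\theta_Q\|/4$, and then $\|v_Q\|^2\geq\delta dm/8$. On the other hand,
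\[
\sum_{j=1}^{|Q|}8d\sqrt{m/j}\leq16d\sqrt{m|Q|}\leq\delta dm/8 .
\]
So for some $j\leq|Q|\leq m/2$ the $j$th largest value of $\|v_i\|^2$ is at least $8d\sqrt{m/j}$. By (\ref{eq:score}), at least $j$ blocks have score at least $\exp(d\sqrt{m/j})\geq e^{d/2}m/j\geq Hm/j$.
\end{proof}

\subsection{Exact characterization of a step}

Let $x^S\neq0$ and $M_S\geq1$. Almost surely $r_S\neq0$ for every such $S$. Project (\ref{eq:system}) onto the orthogonal complement of the range of $A_S$, and use an orthonormal basis that starts with $\bar r_S$. The system becomes
\begin{equation}
\begin{pmatrix}\zeta(S)^T\\ G\end{pmatrix}x^S=\begin{pmatrix}\rho_S\\0\end{pmatrix}, \label{eq:reduced}
\end{equation}
where $G$ has $M_S-1$ rows. If $S$ is deterministic, the projection of $A_{S^c}$ is a standard Gaussian matrix, whose actions on $x^S$ and on its orthogonal complement are independent. Therefore
\begin{equation}
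\rho_S=\chi\|x^S\|,\qquad\zeta(S)=\chi\,\bar x^S+P^\perp_{x^S}g, \label{eq:fixed}
\end{equation}
where $\chi^2$ is chi-square with $M_S$ degrees of freedom, the rows of $G$ are i.i.d.\ $\cN(0,P^\perp_{x^S})$, and $\chi,g,G$ are independent. Here and below, the unused component of $g$ along $x^S$ is an auxiliary normal variable.

Let $S_0=\emptyset,S_1,\dots$ be the sets visited by the pursuit, and let $\cF_t$ be generated by $\rho_{S_s}$ and $\zeta(S_s)$ for $s\leq t$. Then $S_{t+1}$ is $\cF_t$-measurable. The next lemma uses Gaussian conditioning in the manner of \cite{Bol,JB}. For columns outside the support, a related description of orthogonal matching pursuit is given in \cite{FR}.

\begin{lemma}\label{lem:step}
Let $S=S_t\cup J$ be $\cF_t$-measurable, where $J\subset S_t^c$ is nonempty, $x^S\neq0$ and $M_S\geq1$. Write $\zeta=\zeta(S_t)$ and $\omega=\rho_S^2/\rho_{S_t}^2$. Then
\begin{align}
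\frac1\omega&=1+\frac1{\chi^2}\left(\|\zeta_J\|^2+\frac{\langle\zeta_J,x_J\rangle^2}{\|x^S\|^2}\right), \label{eq:omega}\\
\zeta(S)&=\frac{\rho_S}{\|x^S\|}\,\bar x^S+P^\perp_{x^S}\left(\sqrt\omega\,\zeta_{S^c}+\sqrt{1-\omega}\,g\right), \label{eq:zeta}
\end{align}
where, given $\cF_t$, the variable $\chi^2$ is chi-square with $M_S$ degrees of freedom and $g$ is an independent standard normal vector.
\end{lemma}

\begin{proof}
We show at the same time, by induction on $t$, that given $\cF_t$ the matrix $G$ in (\ref{eq:reduced}) for $S_t$ has i.i.d.\ rows $\cN(0,P^\perp_{x^{S_t}})$. For $t=0$ this was noted above. Assume it for $t$ and condition on $\cF_t$.

The rows of $G_J$ have covariance $\Sigma=\mathrm{Id}-x_Jx_J^T/\|x^{S_t}\|^2$, whose inverse is $\mathrm{Id}+x_Jx_J^T/\|x^S\|^2$. The matrix $\Gamma=G_{S^c}P^\perp_{x^S}$ has i.i.d.\ rows $\cN(0,P^\perp_{x^S})$. It is uncorrelated with $G_J$, and so independent of it.

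A vector $(a,w)$ is orthogonal to the columns $J$ of (\ref{eq:reduced}) when $a\zeta_J+G_J^Tw=0$. These vectors form the orthogonal sum of $\{0\}\times\ker G_J^T$ and the line through $(1,w_0)$, where
\[
w_0=-G_J(G_J^TG_J)^{-1}\zeta_J .
\]
The new residual therefore has direction $(1,w_0)$, and $1/\omega=1+\|w_0\|^2$. The matrix $G_J^TG_J$ is Wishart of order $d|J|$ with $M_{S_t}-1$ degrees of freedom. By \cite[Theorem 3.2.12]{Mui}, the ratio
\[
\chi^2=\frac{\zeta_J^T\Sigma^{-1}\zeta_J}{\zeta_J^T(G_J^TG_J)^{-1}\zeta_J}
\]
is chi-square with $M_{S_t}-d|J|=M_S$ degrees of freedom. Its denominator is $\|w_0\|^2$, which proves (\ref{eq:omega}).

Next, $\zeta(S)=\sqrt\omega\,(\zeta_{S^c}+G_{S^c}^Tw_0)$, and $\langle\zeta(S),x^S\rangle=\rho_S$ by (\ref{eq:reduced}). Given $G_J$, the vector $\Gamma^T\bar w_0$ has the law of $P^\perp_{x^S}g$. Since $\sqrt\omega\,\|w_0\|=\sqrt{1-\omega}$, this proves (\ref{eq:zeta}).

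Finally, let $W$ be an orthonormal basis of $\ker G_J^T$, chosen as a function of $G_J$. The new matrix in (\ref{eq:reduced}) is $W^TG_{S^c}$. It annihilates $x^S$, so it equals $W^T\Gamma$. Because $W^Tw_0=0$, it is independent of $(G_J,\Gamma^Tw_0)$ and has i.i.d.\ rows $\cN(0,P^\perp_{x^S})$. Taking $S=S_{t+1}$ completes the induction.
\end{proof}

\subsection{The number of wrong blocks}

From now on $|I|=k\geq1$, $D=M-K\geq0$, and
\begin{equation}
n<(D+1)e^{(\kappa-\eps)d}. \label{eq:hyp}
\end{equation}
Let $\gamma=\gamma(\eps)\in(0,1/4]$ be a constant, to be fixed in the proof of Lemma \ref{lem:stall}. Call $S$ \emph{admissible} if $U_S\neq\emptyset$ and $|S\setminus I|\leq\gamma D/d$. Subsets of admissible sets are admissible. From $M_S=d|U_S|+D-d|S\setminus I|$ we see that an admissible $S$ satisfies
\begin{equation}
1\leq|U_S|\leq m_S,\qquad M_S\geq d+D/2,\qquad|S\setminus I|\leq2\gamma m_S,\qquad n\leq2dm_Se^{d/2}. \label{eq:adm}
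\end{equation}
For real $a>0$, the number of sets of at most $a$ blocks is at most $(e(1+n/a))^a$. By (\ref{eq:adm}),
\begin{equation}
\#\{\mbox{sets of at most $a$ blocks}\}\leq e^{da}\qquad\mbox{for all }a\geq2\gamma m_S. \label{eq:count}
\end{equation}

Call an event \emph{negligible} if its probability is at most $e^{-c(d+D)}$ with $c=c(\eps)>0$. The values of $M_S$ for admissible $S$ are at least $d+D/2$ and differ by multiples of $d$. So if to each value we attach an event of probability at most $e^{-cM_S}$, the union of these events is negligible.

The starting point of the next proof is the observation of Tropp and Gilbert \cite{TG} that a column outside the support is independent of a run that ignores it. Here wrong blocks do get selected, and we sum over the ways this can happen.

\begin{lemma}\label{lem:false}
The event that the pursuit reaches a set with more than $\gamma D/d$ blocks outside $I$ is negligible.
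\end{lemma}

\begin{proof}
Put $\vartheta=e^{\eps d/4}$ and $a=2\vartheta n/H$. For admissible $S$ and nonempty $J\subset S^c$ define the weight
\[
w(S,J)=\vartheta^{|J\setminus I|}e^{-a|J|/m_S}.
\]
Let $\cE(S,J)$ be the event that steps 2 and 3, applied at $S$ to the blocks of $U_S\cup J$ only, select $J$. Deleting unselected blocks does not change the outcome of these steps. Hence $\cE(S,J)$ holds whenever the pursuit moves from $S$ to $S\cup J$. Let $\cG_S$ be generated by $A_{I\cup S}$. Then $\cE(S,J)\in\cG_{S\cup J}$, and given $\cG_S$ the vectors $\zeta(S)_i$ with $i\notin I\cup S$ are independent and standard normal. We claim that
\begin{equation}
\sum_Jw(S,J)\,P(\cE(S,J)\mid\cG_S)\leq1. \label{eq:super}
\end{equation}

Condition on $\cG_S$ and write $m=m_S$. Let $j_0$ be the smallest $j$ that satisfies (\ref{eq:rule}) for the blocks of $U_S$ alone, with $j_0=\infty$ if there is none. The sets $J\subset I$ contribute $e^{-aj_0/m}$ to the sum.

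Now fix a set $F$ of $f\geq1$ blocks outside $I\cup S$, and put $Y=\max_{i\in F}Hm/\Psi(\zeta(S)_i)$. The events $\cE(S,J)$ with $J\setminus I=F$ are disjoint, and on each of them $Y\leq|J|\leq j_0$. By Lemma \ref{lem:L}(a) and Markov's inequality, $P(Y\leq s)\leq(s/(Hm))^f$. The function $e^{-as/m}\mathbf 1\{s\leq j_0\}$ is nonincreasing, so these sets $J$ contribute at most
\[
\vartheta^fE\left[e^{-aY/m}\mathbf 1\{Y\leq j_0\}\right]\leq\left(\frac{\vartheta}{Hm}\right)^f\int_0^{j_0}e^{-as/m}fs^{f-1}\,ds .
\]
There are at most $n^f/f!$ choices of $F$. Summing over $f\geq1$ gives at most
\[
\int_0^{j_0}\frac a{2m}e^{-as/(2m)}\,ds=1-e^{-aj_0/(2m)},
\]
and (\ref{eq:super}) follows.

Consider all strictly increasing chains $\emptyset=T_0\subset\dots\subset T_h$ in which every set but the last is admissible and the last is not. Write $J_t=T_{t+1}\setminus T_t$. Backward induction on the size of the current set, using (\ref{eq:super}), gives
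\begin{equation}
E\sum_{\rm chains}\ \prod_{t<h}w(T_t,J_t)\mathbf 1_{\cE(T_t,J_t)}\leq1. \label{eq:chains}
\end{equation}
On the event in the lemma, the pursuit follows such a chain, and $T_h$ has at least $f_*=\lfloor\gamma D/d\rfloor+1$ blocks outside $I$. By $m_\emptyset\leq n$ and (\ref{eq:adm}), this chain satisfies
\[
\sum_{t<h}\frac{|J_t|}{m_{T_t}}\leq1+\log\frac{n}{m_{T_{h-1}}}\leq d .
\]
So (\ref{eq:chains}) bounds the probability of the event by $\vartheta^{-f_*}e^{ad}$. By (\ref{eq:hyp}),
\[
ad\leq2d(D+1)e^{-\eps d/4}\leq\gamma(D+1)/(2d)\leq f_* .
\]
The probability is thus at most $e^{-(\eps d/4-1)f_*}$, and $df_*\geq\max(d,\gamma D)$.
\end{proof}

\subsection{The pursuit does not stall}

\begin{lemma}[Crude estimates]\label{lem:crude}
There is an absolute constant $C_0$ such that the following hold outside a negligible event.
\begin{enumerate}
\item[(a)] For every admissible $S$ and every $Q\subset S^c$ with $|Q|\leq m_S$,
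\[
\rho_S\geq C_0^{-1}\sqrt{M_S}\,\|x^S\|,\qquad\|\zeta(S)_Q\|\leq C_0\sqrt{M_S}.
\]
\item[(b)] If $s\leq t$ and $S_t$ is admissible, then $\rho_{S_t}^2/\rho_{S_s}^2\leq(M_{S_t}/M_{S_s})^{4/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $(S,Q)$ and use (\ref{eq:fixed}). We have $P(\chi\leq u\sqrt{M_S})\leq(\sqrt e\,u)^{M_S}$. Also $\chi$ and $\|(P^\perp_{x^S}g)_Q\|$ are $1$-Lipschitz functions of normal vectors, with means at most $\sqrt{M_S}$. For large $C_0$, the probability that one of the two inequalities fails is therefore at most $e^{-4M_S}$. The pair $(S,Q)$ is determined by $U_S$, $S\setminus I$ and $Q$. By (\ref{eq:adm}) and (\ref{eq:count}), there are at most $e^{3M_S}$ pairs for each value of $M_S$.

(b) Fix a value $M'$. At most one step leads to an admissible set $S_{t+1}$ with $M_{S_{t+1}}=M'$, and whether step $t$ does so is decided by $\cF_t$. By Lemma \ref{lem:step}, the variable $\chi^2$ of that step exceeds $\frac98M'$ with probability at most $e^{-cM'}$. Exclude these events.

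For such a step put $u=d|J|/M'$, so that $1+u=M_{S_t}/M_{S_{t+1}}$. By (\ref{eq:rule}) and (\ref{eq:adm}), $u\leq1$. Every selected block has a positive score, so $\|\zeta_J\|^2\geq\frac95d|J|$. Then (\ref{eq:omega}) gives
\[
1/\omega\geq1+\tfrac85u\geq(1+u)^{4/3}.
\]
The last inequality holds at $u=0$ and $u=1$, and in between by convexity. Multiply over the steps.
\end{proof}

It matters that the exponent in (b) is larger than one. The squared residual shrinks faster than the number of remaining equations, and this makes the terms that carry the past in (\ref{eq:omega}) and (\ref{eq:zeta}) small.

\begin{lemma}\label{lem:stall}
For a suitable $\gamma=\gamma(\eps)$, the event that the pursuit stalls at an admissible set is negligible.
\end{lemma}

\begin{proof}
Let $\Lambda\geq2$ be a large constant, chosen below in terms of $\eta$ only. Fix a value $M'=dm$ taken by $M_S$ on admissible sets. We define a family of \emph{candidates}, which contains the admissible set with $M_S=M'$ visited by the pursuit, if there is one.

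\emph{Case 1: $M\leq2\Lambda M'$.} The candidates are all admissible $S$ with $M_S=M'$. Attach to each the pair $(\chi,g)$ from (\ref{eq:fixed}).

\emph{Case 2: $M>2\Lambda M'$.} Let $t_0$ be the first time at which $M_{S_{t_0}}\leq2\Lambda M'$, and put $V=S_{t_0}$. If there is no such time, or $V$ is not admissible, there are no candidates. Otherwise $\Lambda M'\leq M_V\leq2\Lambda M'$, because the preceding step at most halved the number of remaining equations. The candidates are all admissible $S\supset V$ with $M_S=M'$. We condition on $\cF_{t_0}$ and attach to each candidate the pair $(\chi,g)$ from Lemma \ref{lem:step}, with $J=S\setminus V$.

In both cases $U_S$ is a subset of a known set of at most $2\Lambda m$ blocks, namely $I$ or $U_V$. By (\ref{eq:adm}) and (\ref{eq:count}), the number of candidates is at most
\[
2^{2\Lambda m}e^{2\gamma M'}\leq e^{3\gamma M'} .
\]

For a candidate $S$ write $U=U_S$, and let $\theta$ be the restriction of $\sqrt{M'}\,\bar x^S$ to $U$. Call $S$ \emph{typical} if $g_U$ lies in the event of Lemma \ref{lem:many} for this $\theta$, and
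\[
|\chi-\sqrt{M'}|\leq\tfrac\eta3\sqrt{M'},\qquad|\langle g,\bar x^S\rangle|\leq\tfrac\eta3\sqrt{M'},\qquad\|g_U\|\leq2\sqrt{M'} .
\]
A candidate is atypical with (conditional) probability at most $e^{-c_2M'}$, where $c_2>0$ depends only on $\eta$ and $c_1$. Fix $\gamma=\min(1,c_2)/4$. Then some candidate is atypical with probability at most $e^{-c_2M'/4}$. Outside a negligible event, therefore, all candidates for all values of $M'$ are typical and Lemma \ref{lem:crude} applies.

Let $S$ be an admissible set visited by the pursuit, with $M_S=M'$. We show that
\begin{equation}
\|\zeta(S)_U-\theta-g_U\|\leq\eta\sqrt{M'}. \label{eq:close}
\end{equation}
By Lemma \ref{lem:many} the blocks of $U$ alone then satisfy (\ref{eq:rule}), so the pursuit does not stall at $S$.

In Case 1, (\ref{eq:close}) follows at once from (\ref{eq:fixed}). In Case 2 put
\[
\lambda=\Lambda^{-1/6},\qquad\zeta=\zeta(V),\qquad\omega=\rho_S^2/\rho_V^2,\qquad R=\rho_S/\|x^S\|,\qquad p=\|x^S\|/\rho_V .
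\]
Since $|J\cup U|\leq(m_V-m)+m=m_V$, Lemma \ref{lem:crude} gives
\begin{equation}
\|\zeta_{J\cup U}\|\leq C_0\sqrt{M_V},\qquad\omega M_V\leq\lambda^2M',\qquad p\leq C_0\sqrt{\omega/M'}\leq C_0\lambda/\sqrt{M_V}. \label{eq:small}
\end{equation}
By (\ref{eq:reduced}), $\langle\zeta_J,x_J\rangle=\rho_V-\langle\zeta_U,x_U\rangle$. Multiplying (\ref{eq:omega}) by $\chi^2p^2$ and using (\ref{eq:small}), we obtain
\[
\frac{\chi^2}{R^2}=p^2\left(\chi^2+\|\zeta_J\|^2\right)+\left(1-\frac{\langle\zeta_U,x_U\rangle}{\rho_V}\right)^2=1+O(\lambda),
\]
with an absolute implied constant. Hence $|R-\sqrt{M'}|\leq(\eta/3+O(\lambda))\sqrt{M'}$ for small $\lambda$. As $x^S$ is supported on $U$, (\ref{eq:zeta}) gives
\[
\|\zeta(S)_U-\theta-g_U\|\leq|R-\sqrt{M'}|+\sqrt\omega\,\|\zeta_U\|+\omega\|g_U\|+|\langle g,\bar x^S\rangle|\leq\left(\tfrac23\eta+O(\lambda)\right)\sqrt{M'} .
\]
For large $\Lambda$ this proves (\ref{eq:close}).
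\end{proof}

The constants were chosen in the order $\delta$, then $\eta$ and $c_1$, then $\gamma$ and $\Lambda$, and last the lower bound on $d$. None depends on $n$, $k$, $M$ or $x$. We can now state the main result.

\begin{theorem}[Exact recovery]\label{thm:main}
Let $\kappa$ be given by (\ref{eq:kappa}). For every $\eps\in(0,\kappa)$ there are $d_0$ and $c>0$ such that the following holds for all $d\geq d_0$, all $1\leq k\leq n$ and all $M\leq dn$. Let $K=dk$, and let $A$ be an $M\times dn$ matrix with i.i.d.\ standard normal entries.
\begin{enumerate}
\item If
\begin{equation}
M\geq K+\left\lfloor ne^{-(\kappa-\eps)d}\right\rfloor, \label{eq:main}
\end{equation}
then for every fixed positive $k$-block-sparse $x$ the pursuit returns exactly $x$ with probability at least $1-e^{-c(d+M-K)}$.
\item If $M<K$, then for every Borel measurable decoder there is a positive $k$-block-sparse $x$ that it recovers with probability zero.
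\end{enumerate}
\end{theorem}

\begin{proof}
1. The case $x=0$ is trivial. Replacing $k$ by the actual number of nonzero blocks preserves (\ref{eq:main}) and strengthens the conclusion, so let $|I|=k$. Then (\ref{eq:main}) is (\ref{eq:hyp}). Exclude the negligible events of Lemmas \ref{lem:false} and \ref{lem:stall}. The pursuit starts at an admissible set, adds at least one block whenever its set is admissible, and never holds more than $\gamma D/d$ wrong blocks. It therefore reaches a set $S\supset I$ with $d|S|\leq K+\gamma D\leq M$. There $r_S=0$. Almost surely $A_S$ has full column rank, so the output is $x$.

2. Let $x$ be uniform on $[1,2]^K$ in the first $k$ blocks and zero elsewhere. For each $A$, the first $K$ columns have a nonzero kernel vector. The decoder recovers at most one point on each line parallel to that vector, so it recovers a set of measure zero. Fubini's theorem finishes the proof.
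\end{proof}

\noindent\textbf{Remark.} The proof uses $L$, and the positivity of $x$, only through Lemma \ref{lem:L}. With the explicit function (\ref{eq:L0}), Theorem \ref{thm:main} holds with $\kappa_0>0.1935$ in place of $\kappa$. The function $u^2/4-\frac12\log2$ satisfies Lemma \ref{lem:L} for all $\theta\in\R^d$, with $\frac12(1-\log2)=0.1534\ldots$ in place of $\kappa$. With that exponent, Theorem \ref{thm:main} holds for block-sparse vectors of arbitrary signs.

\subsection{$d\to\infty$: the threshold and its exponent}

Theorem \ref{thm:main} is uniform in the dimensions, so it covers both fixed and growing block lengths.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item Fix $d\geq d_0(\eps)$. In the linear regime, the pursuit recovers any fixed positive $k$-block-sparse vector with overwhelming probability if
\[
\alpha>\beta+d^{-1}e^{-(\kappa-\eps)d}.
\]
The right side is below $\alpha_w(\beta,d)$ whenever $\beta(1-\beta)>2d^{-1}e^{-(\kappa-\eps)d}$.
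\item Fix $b>1/\kappa$, and let $n\to\infty$ with $d\geq b\log n$ and any $k$. For small $\eps$, the pursuit recovers any fixed positive $k$-block-sparse vector from $M=K$ equations, with probability at least $1-e^{-cd}$. The explicit function (\ref{eq:L0}) allows $b=5.2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part use $M-K=(\alpha-\beta)dn$ and (\ref{eq:gap}). For the second choose $\eps$ with $b(\kappa-\eps)>1$, so that the integer part in (\ref{eq:main}) is zero, and note that $5.2\,\kappa_0>1$.
\end{proof}

We finally compare the exponent $\kappa$ with what the best denoiser could give in the framework of \cite{DJM}. For measurable $f:\R^d\to\R^d$ let $\mathcal R(f,\theta)=E\|f(\theta+g)-\theta\|^2$. The state evolution threshold of AMP for positive block-sparse vectors, optimized over all denoisers that act block by block, is the minimax risk
\[
\alpha_*(\beta,d)=\frac1d\inf_f\Big[(1-\beta)\mathcal R(f,0)+\beta\sup_{\theta\in\R^d_+}\mathcal R(f,\theta)\Big].
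\]
The bound in \cite{DJM} gives $\alpha_*-\beta=O(1/d)$. The true rate is the one in Corollary \ref{cor:main}.

\begin{theorem}[Exact exponent]\label{thm:exp}
For fixed $\beta\in(0,1)$, we have $\alpha_*(\beta,d)=\beta+e^{-\kappa d+o(d)}$ as $d\to\infty$.
\end{theorem}

\begin{proof}
We use two classical facts \cite[Chapter 5]{LC}. The minimax risk over a set that contains arbitrarily large balls is $d$. The positive-part James--Stein rule $f_0(v)=(1-(d-2)/\|v\|^2)_+v$ satisfies
\begin{equation}
\mathcal R(f_0,\theta)\leq d-\frac{(d-2)^2}{d+\|\theta\|^2}. \label{eq:js}
\end{equation}
Fix a small $\eps>0$ and let $d$ be large.

\emph{Upper bound.} Take $f(v)=f_0(v)\mathbf 1\{\Psi(v)\geq H\}$. By Lemma \ref{lem:L}(a) and a chi-square tail bound,
\[
\mathcal R(f,0)\leq4d/H+E\left[\|g\|^2\mathbf 1\{\|g\|^2>4d\}\right]\leq5d/H .
\]
We show that $\mathcal R(f,\theta)\leq d$ on $\R^d_+$, which gives $\alpha_*\leq\beta+5/H$.

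Let $\|\theta\|^2\geq(1-\delta)d$. Then $P(\Psi(\theta+g)<H)\leq e^{-c\|\theta\|^2}$ with $c=c(\eps)>0$. For $\|\theta\|\leq6\sqrt d$ this follows from Lemma \ref{lem:one}, and for larger $\theta$ from (\ref{eq:big}) and the tail of $\|g\|$. So $\mathcal R(f,\theta)\leq\mathcal R(f_0,\theta)+\|\theta\|^2e^{-c\|\theta\|^2}\leq d$, by (\ref{eq:js}).

Let $\|\theta\|^2<(1-\delta)d$, and put $X=\|f_0(\theta+g)-\theta\|$. By (\ref{eq:js}), $EX\leq\sqrt{(1-\delta)d}$. Since $f_0$ is $2$-Lipschitz, $X$ has variance at most $4$. The error of $f$ is at most $\max(\|\theta\|,X)\leq\sqrt{(1-\delta)d}+|X-EX|$. Hence $\mathcal R(f,\theta)\leq(\sqrt{(1-\delta)d}+2)^2\leq d$.

\emph{Lower bound.} By the upper bound we may restrict the infimum to those $f$ with $\sup_\theta\mathcal R(f,\theta)\leq(1+o(1))d$. This supremum is at least $d$, so it suffices to bound $\mathcal R(f,0)$ from below.

Scale the optimal input in (\ref{eq:kappa}) up so that $ET^2=1+\eps$. Its mutual information is at least $\mathsf C$, so the law of $T+Z$ has divergence at most $\kappa+\eps/2$ from $\cN(0,1)$. Let $\theta$ have i.i.d.\ entries distributed as $T$, and put $v=\theta+g$. By the law of large numbers, with probability $1-o(1)$ we have $\|\theta\|^2\geq(1+\eps/2)d$, and the marginal density of $v$ is at most $e^{(\kappa+\eps)d}$ times the standard normal density at the point $v$. Call this event $\cE$. Markov's inequality gives
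\[
P(\cE,\ \|f(v)\|\leq1)\leq\frac{(1+o(1))d}{(\sqrt{(1+\eps/2)d}-1)^2}=\frac1{1+\eps/2}+o(1).
\]
So $P(\cE,\ \|f(v)\|>1)\geq\eps/4$. Changing the measure, we get
\[
\mathcal R(f,0)\geq P(\|f(g)\|>1)\geq\tfrac\eps4e^{-(\kappa+\eps)d}.
\]
Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusion}
\label{sec:conc}

For positive block-sparse vectors and a Gaussian matrix, the signed $\ell_2/\ell_1$-optimization needs at least about $K+\frac12\beta(1-\beta)N$ equations, and James--Stein AMP needs $K+O(N/d)$. We proved that a stagewise pursuit recovers the vector exactly from $K+\lfloor ne^{-(\kappa-\eps)d}\rfloor$ equations. When the block length exceeds $\kappa^{-1}\log n$ by a fixed factor, this number is $K$, and no decoder can save a single equation. By Theorem \ref{thm:exp}, no block denoiser gives AMP a better exponent than $\kappa$.

The results have limits. They hold for $d\geq d_0(\eps)$, and we have not tried to make $d_0$ small. They concern noiseless systems and a vector fixed in advance. Theorem \ref{thm:exp} is a barrier for block denoisers, and we prove no lower bound for general polynomial-time decoders. It remains open whether such a decoder can work with $K$ equations when the blocks are shorter than $\kappa^{-1}\log n$.

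\end{document}
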